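\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Bounding Evidence with Order Statistics:\\
Sharp Upper Bounds for the Variational Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The evidence of a latent variable model has the form $\log\E X$, where $X$ is an
importance weight. Struski et al.\ enclosed it in an interval that shrinks with the
sample size $n$, at rate $1/n$, when $X$ has compact support in $(0,\infty)$. In this
paper, we prove a multi-sample Jensen inequality, in which Taylor expansions at
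consecutive order statistics give alternately lower and upper bounds. It yields the
sharp form of their inequality. It also yields, for any prescribed $r_n=o(n)$, an
explicit statistic whose mean is an upper bound for the evidence and eventually exceeds
it by at most $e^{-r_n}$. This holds for every positive $X$ with a finite mean, and the
statistic does not depend on the distribution. We show that no statistic attains an
exponential rate in this generality, and we determine exactly when a finite
scale-equivariant upper bound exists.
\end{abstract}

\section{INTRODUCTION}

Models trained by variational inference are hard to compare because of the variational
gap $f(\E X)-\E f(X)$, where $X$ is a random variable and $f$ is concave. In the
variational autoencoder (VAE) \citep{kingma}, we have $f=\log$, and $X$ is the importance
weight of a latent sample. Then $\log\E X$ is the evidence and $\E\log X$ is the evidence
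lower bound (ELBO). To measure the gap we need an upper bound for the evidence.
Preferably it should be \emph{additive}, i.e., the mean of a statistic of a fixed number
of copies of $X$, so that it can be averaged over a dataset without bias.

Let $\bar X_k$ and $\bar Y_k$ be the means of two independent $k$-samples from a positive
variable $X$, and put $\kappa_k=\E(\bar Y_k/\bar X_k)$. The main result of
\citet[Theorems 4 and 5]{struski} states that
\begin{equation}\label{eq:old}
\E\log\bar X_k\le\log\E X\le\E\log\bar X_k+\log\kappa_k,
\end{equation}
and that $\log\kappa_k$ decreases to $0$ if $X$ has compact support in $(0,\infty)$.
Replacing $\log\kappa_k$ by $C-1+e^{-C}\kappa_k\ge\log\kappa_k$, for any $C\in\R$, makes
the bound additive.

This result has two weaknesses. Even for compactly supported (nonconstant) $X$, the
width of the interval is of order $1/k$, because
$\kappa_k-1=\E[(\bar X_k-\E X)^2/(\bar X_k\E X)]$. Without that assumption, the width may
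be infinite for every $k$. We remove both weaknesses. Table~\ref{tab} shows the gain in
a case that can be calculated exactly.

\begin{table}[ht]
\centering
\caption{Width of the interval for $\log\E X$ (lower is better), when $X$ is uniform on
$(0,2)$ and $n$ copies are used in total. See Section~\ref{sec:cases} for the formulas.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $n=4$ & $n=8$ & $n=16$ & $n=32$\\
\midrule
Interval \eqref{eq:old}, $k=n/2$ & $\ge0.15$ & $\ge0.080$ & $\ge0.040$ & $\ge0.020$\\
Theorem~\ref{th:alt}, $j=1$ & $2.1\cdot10^{-2}$ & $1.9\cdot10^{-4}$
 & $1.5\cdot10^{-7}$ & $5.0\cdot10^{-13}$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes the following contributions:
\begin{itemize}
\item we prove additive two-sided bounds for $f(\E X)$, with an exact error formula, for
smooth $f$ that need not be concave (Theorem~\ref{th:alt}),
\item we find the largest two-sample correction that can be subtracted from the upper
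bound in \eqref{eq:old} (Theorem~\ref{th:two}), and we improve the later upper bounds of
\citet{mazur} for every distribution (Theorem~\ref{th:comp}),
\item as our main result, we construct additive upper bounds for the evidence that
converge at any prescribed subexponential rate, assuming only $\E X<\infty$
(Theorem~\ref{th:main} and Corollary~\ref{cor:main}),
\item we show that this rate is optimal (Theorem~\ref{th:rate}), characterize when
scale-equivariant upper bounds can be finite (Theorem~\ref{th:dom}), and show that our
statistics have the same asymptotic variance as $\log\bar X_n$ (Theorem~\ref{th:clt}).
\end{itemize}

\section{RELATED WORK}

The lower bound in \eqref{eq:old} is the objective of the importance weighted autoencoder
\citep{burda}. Under moment conditions its gap is of order $1/k$ \citep{domke}. The
jackknife of \citet{nowozin} reduces the bias to any fixed polynomial order, but no longer
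guarantees a bound. The upper bounds CUBO \citep{dieng} and TVO \citep{masrani} are not
additive, and their usual estimators need not preserve the inequality in expectation.

Apart from \citet{struski}, two papers are closest to ours. \citet{mazur} expand $f$ to a
higher order around $X$. For the logarithm and even $n$, they obtain
\begin{equation}\label{eq:mazur}
\log\E X\le\E\log X-\sum_{i=1}^{n-1}\frac1i\,\E\Big(1-\frac{\E X}{X}\Big)^i .
\end{equation}
The right-hand side has an unbiased estimator based on $n$ copies of $X$. They apply
\eqref{eq:mazur} to sample means and study its convergence empirically. \citet{ivanov}
use the tangent bound $\log c+\E X/c-1$, called TUBE, with a surrogate $c$. When $c$ is an
independent sample mean, this has the same expectation as the additive form of
\eqref{eq:old} with $C=0$.

Our construction uses several known ideas. \citet{chopin} estimate the terms of a Taylor
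series at a point chosen in advance, and truncate the series at random. The result is
unbiased if that point is suitably placed relative to $\E X$. In their Section 2.4 they
consider the U-statistics \citep{hoeffding} that appear in \eqref{eq:T} below. In spline
theory, \eqref{eq:T} is the functional of \citet{deboor}, or the blossom of a Taylor
polynomial \citep{ramshaw}, and the derivative formula in \eqref{eq:dT} is classical.
Lemma~\ref{lem:bonf} is an inequality of Bonferroni type. The proof of
Theorem~\ref{th:rate} adapts the overconvergence phenomenon of \citet{muller}. The step
that is, to our knowledge, new is to expand at an order statistic of the same sample,
which determines the sign of the error for every distribution.

\section{THEORETICAL STUDY}

This section has four parts. The first contains the general inequality and the sharp
form of \eqref{eq:old}. The second shows that the bounds tighten with the sample size and
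compares them with earlier ones. The third contains the main result,
Theorem~\ref{th:main}. The last concerns optimality and sampling error.

Throughout, $X$ has a finite mean $\mu$, and $X_1,\dots,X_n$ are independent copies of
$X$, ordered as $X_{[1]}\ge\dots\ge X_{[n]}$. We write $x_+=\max(x,0)$ and
\[
A(t)=\E(t-X)_+,\qquad B(t)=\E(X-t)_+,\qquad\text{so that}\quad A(t)-B(t)=t-\mu .
\]

\subsection{Variational Gap}

Let $X$ take values in an open interval $I$, and let $f\in C^{n+1}(I)$. Denote by $e_r$
the $r$th elementary symmetric polynomial, with $e_0=1$. For $c\in I$ define
\begin{equation}\label{eq:T}
T_n(c)=\sum_{r=0}^n\frac{f^{(r)}(c)}{r!}\,u_r(c),\qquad
u_r(c)=\binom nr^{-1}e_r(X_1-c,\dots,X_n-c).
\end{equation}
We have $\E u_r(c)=(\mu-c)^r$. Moreover $u_r'=-ru_{r-1}$, so the derivative of $T_n$
telescopes. With $w=(-1)^nf^{(n+1)}/n!$, this gives
\begin{equation}\label{eq:dT}
\E T_n(\mu)=f(\mu),\qquad T_n'(t)=w(t)\prod_{i=1}^n(t-X_i).
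\end{equation}
Our basic statistics are
\[
T_{n,j}=T_n(X_{[j]}),\qquad 1\le j\le n .
\]
Their errors are described by the remainders of the binomial expansion. For $A,B\ge0$ put
\[
P_{n,j}=(-1)^j\Big[(A-B)_+^n-\sum_{i=0}^{j-1}\binom niA^{n-i}(-B)^i\Big].
\]
We write $P_{n,j}(t)$ when $A=A(t)$ and $B=B(t)$.

\begin{lemma}\label{lem:bonf}
For $1\le j\le n$, the function $P_{n,j}$ is nondecreasing in $B$, and
$0\le P_{n,j}\le\binom njA^{n-j}B^j$. For $j<n$ we have
$P_{n,j}+P_{n,j+1}=\binom njA^{n-j}B^j$.
\end{lemma}

\begin{proof}
The derivative of order $j-1$ of $y\mapsto(A-y)_+^n$ is absolutely continuous on $[0,B]$.
Taylor's formula at $0$, evaluated at $B$, gives
\[
P_{n,j}=j\binom nj\int_0^{\min(A,B)}(A-y)^{n-j}(B-y)^{j-1}\,dy .
\]
This implies the first two claims. The last one follows from the definition.
\end{proof}

\begin{theorem}\label{th:alt}
Let $1\le j<n$, and assume that
\[
W_{n,j}:=\binom nj\int_I|w(t)|\,A(t)^{n-j}B(t)^j\,dt<\infty .
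\]
Then for $l\in\{j,j+1\}$ the statistic $T_{n,l}$ is integrable, and
\begin{equation}\label{eq:err}
\E T_{n,l}-f(\E X)=(-1)^l\int_Iw(t)P_{n,l}(t)\,dt .
\end{equation}
If $w\ge0$, then the even $l$ gives an upper bound for $f(\E X)$, the odd $l$ gives a
lower bound, and these bounds differ by exactly $W_{n,j}$. For $w$ of arbitrary sign,
\begin{equation}\label{eq:mid}
\Big|f(\E X)-\E\frac{T_{n,j}+T_{n,j+1}}2\Big|\le\frac{W_{n,j}}2,\qquad
W_{n,j}=\E\int_{X_{[j+1]}}^{X_{[j]}}|T_n'(t)|\,dt .
\end{equation}
\end{theorem}

\begin{proof}
Let $N(t)=\#\{i:X_i>t\}$ and $\Pi(t)=\prod_i(t-X_i)$. On the event $N(t)=i$ we have
$\Pi(t)=(-1)^i|\Pi(t)|$, and by independence
\begin{equation}\label{eq:count}
\E\big[|\Pi(t)|;\,N(t)=i\big]=\binom niA(t)^{n-i}B(t)^i .
\end{equation}
Since $t<X_{[l]}$ if and only if $N(t)\ge l$, formula \eqref{eq:dT} gives
\begin{equation}\label{eq:path}
T_{n,l}-T_n(\mu)=\int_Iw(t)H(t)\,dt,\qquad
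H(t)=\Pi(t)\big(\mathbf 1_{N(t)\ge l}-\mathbf 1_{t<\mu}\big).
\end{equation}
For $t>\mu$ we have $A>B$, and only the events $N(t)=i$ with $i\ge l\ge j$ contribute to
$H(t)$. Hence
\[
\E H(t)=\sum_{i\ge l}\binom niA^{n-i}(-B)^i=(A-B)^n-\sum_{i<l}\binom niA^{n-i}(-B)^i .
\]
For $t<\mu$ we have $A<B$, and only the events with $i\le l-1\le j$ contribute. Hence
$\E H(t)=-\sum_{i<l}\binom niA^{n-i}(-B)^i$. In both cases $\E H(t)=(-1)^lP_{n,l}(t)$ and
$\E|H(t)|\le2^nA^{n-j}B^j$. So Fubini's theorem applies to \eqref{eq:path} and yields
\eqref{eq:err}.

The second formula in \eqref{eq:mid} follows from \eqref{eq:count} with $i=j$. The other
claims follow from \eqref{eq:err} and Lemma~\ref{lem:bonf}.
\end{proof}

\begin{remark}
Since $T_{1,1}=f(X)$, Jensen's inequality is the case $n=1$ of this alternating pattern.
If $|X-\mu|\le\varepsilon$, then $AB=0$ outside $[\mu-\varepsilon,\mu+\varepsilon]$ and
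$A,B\le2\varepsilon$ inside. Thus $W_{n,j}=O(\varepsilon^{n+1})$ as $\varepsilon\to0$.
The interval of \citet[Theorems 1 and 6]{struski} has width of order $\Var X$ when
$f''(\mu)<0$, and its midpoint is shown there to be accurate to $o(\varepsilon^2)$.
\end{remark}

From now on, $X$ is positive and $f=\log$. Then $w(t)=t^{-n-1}>0$ and
\begin{equation}\label{eq:Tlog}
T_n(c)=\log c-\sum_{r=1}^n\frac{v_r}{r},\qquad
v_r=\binom nr^{-1}e_r\Big(1-\frac{X_1}c,\dots,1-\frac{X_n}c\Big).
\end{equation}
We put $a(t)=A(t)/t$ and $b(t)=B(t)/t$. The function $a$ is nondecreasing, and
\begin{equation}\label{eq:ab}
a(t)\le\Pr(X<t),\qquad b(t)\le\frac\mu t,\qquad
W_{n,j}=\binom nj\int_0^\infty a^{n-j}b^j\,\frac{dt}t .
\end{equation}
It follows that $a^kb\le\mu\,\Pr(\bar X_k<t)/t$. As $\kappa_k=\mu\,\E(1/\bar X_k)$,
Markov's inequality and Tonelli's theorem give
\begin{equation}\label{eq:kappa}
a^kb\le\kappa_k,\qquad\int_0^\infty a^kb\,\frac{dt}t\le\kappa_k .
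\end{equation}
In particular, $W_{n,j}<\infty$ whenever $\kappa_k<\infty$ and $n\ge(k+1)j$.

The case $n=2$ already gives the sharp form of \eqref{eq:old}. Define
\[
\psi(x,y)=\tfrac12\big(d-1+e^{-d}\big),\qquad d=|\log(x/y)|,
\]
which is positive for $x\ne y$.

\begin{theorem}\label{th:two}
Let $Y$ be an independent copy of $X$, and let $\E(Y/X)<\infty$. Then
\begin{equation}\label{eq:two}
\E\log X+\E\psi(X,Y)\le\log\E X\le\E\log X+\log\E\frac YX-\E\psi(X,Y).
\end{equation}
Moreover, suppose that a symmetric function $\chi\ge0$ can replace $\psi$ in one of these
inequalities for all $X$ that take at most two values. Then $\chi\le\psi$ everywhere.
\end{theorem}

\begin{proof}
For the sample $X,Y$, formula \eqref{eq:Tlog} gives
\[
T_{2,1}=\log X_{[1]}+\tfrac12\big(X_{[2]}/X_{[1]}-1\big)=\tfrac12\log(XY)+\psi(X,Y).
\]
So the left inequality follows from Theorem~\ref{th:alt}. Since
$\log\E(Y/X)=\log\E X+\log\E(1/X)$ and $\psi(1/x,1/y)=\psi(x,y)$, the right inequality is
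the left one applied to $1/X$.

By the same symmetry, it suffices to prove optimality on the left. Constant variables
force $\chi(x,x)=0$. Let $y=xe^{-d}$ with $d>0$, and let $X$ equal $y$ with probability
$q$ and $x$ otherwise. The assumed inequality reads
\[
2q(1-q)\chi(x,y)\le\log\big(1+q(e^{-d}-1)\big)+qd .
\]
Dividing by $2q$ and letting $q\to0$, we get $\chi(x,y)\le\psi(x,y)$.
\end{proof}

\begin{remark}
Applied to $\bar X_k$ and $\bar Y_k$, the theorem strictly improves both ends of
\eqref{eq:old}, using the same samples, whenever $X$ is nonconstant and $\kappa_k<\infty$.
The same correction improves the additive bound for every $C$. With
$d=|\log(\bar X_k/\bar Y_k)|$ we have $\kappa_k=\E\cosh d$, so the new width is at most
$\E(\sinh d-d)$. For compactly supported $X$ this is $O(k^{-3/2})$, because $d$ is bounded
and $\E d^4=O(k^{-2})$.
\end{remark}

\subsection{Reducing Variational Gap}

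We gain much more by using the copies individually instead of averaging them in two
blocks. The next theorem shows that our intervals are nested. It also shows that, for the
same number of copies, our upper bounds are never worse than the tangent bound at a sample
mean or the bound \eqref{eq:mazur}.

\begin{theorem}\label{th:comp}
\begin{itemize}
\item[(i)] If $1\le j<n$ and $W_{n,j}<\infty$, then the interval with ends $\E T_{n,j}$
and $\E T_{n,j+1}$ contains the interval with ends $\E T_{n+1,j}$ and $\E T_{n+1,j+1}$.
\item[(ii)] If $k<n$ and $\kappa_k<\infty$, then
\[
\E\log\bar X_n\le\E T_{n,1}\le\log\E X\le\E T_{n,2}\le\E\log\bar X_k+\kappa_k-1 .
\]
\item[(iii)] If $n$ is even and $\E X^{1-n}<\infty$, then $\E T_{n,n}$ lies between the
two sides of \eqref{eq:mazur}.
\end{itemize}
\end{theorem}

\begin{proof}
Let $F(t)=\Pr(X\le t)$, so that $A'=F$ and $B'=F-1$ almost everywhere. If $g\ge0$ is
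locally Lipschitz on $[0,\infty)$, $g(0)=0$, and $g'\le mh$ with $m>0$ and $h\ge0$, then
Tonelli's theorem gives
\begin{equation}\label{eq:hardy}
\int_0^\infty g(t)\,t^{-m-1}dt\le\int_0^\infty h(t)\,t^{-m}dt .
\end{equation}

(i) Let $l\in\{j,j+1\}$. By definition, $P_{n+1,l}$ is a $C^1$ function of $(A,B)$ with
$\partial_AP_{n+1,l}=(n+1)P_{n,l}$. By Lemma~\ref{lem:bonf}, $\partial_BP_{n+1,l}\ge0$.
Hence $P_{n+1,l}'(t)\le(n+1)P_{n,l}(t)$, and also $P_{n+1,l}(0)=0$. Now \eqref{eq:hardy}
gives $\int P_{n+1,l}\,t^{-n-2}dt\le\int P_{n,l}\,t^{-n-1}dt$. Summing over $l$ shows that
$W_{n+1,j}<\infty$, and the claim follows from \eqref{eq:err}.

(ii) If $c\ge X_{[1]}$, then all the numbers $1-X_i/c$ lie in $[0,1)$, and Maclaurin's
inequality gives $v_r\le v_1^r$. Therefore
\begin{equation}\label{eq:mac}
T_n(c)\ge\log c+\log(1-v_1)=\log\bar X_n\qquad\text{for }c\ge X_{[1]} .
\end{equation}
This and Theorem~\ref{th:alt} give the first three inequalities.

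For the last one we may assume, by (i), that $n=k+1$. The convex functions
$\phi_t(x)=(1-x/t)_+^n$ satisfy $\int_0^\infty\phi_t''(x)\,dt/t=x^{-2}$. By Taylor's
formula, for every $c>0$,
\[
\log c+\frac\mu c-1-\log\mu
=\int_0^\infty\big[\phi_t(\mu)-\phi_t(c)-\phi_t'(c)(\mu-c)\big]\frac{dt}t,
\]
and the integrand is nonnegative. Take $c=\bar X_k$, and put $Z=1-\bar X_k/t$ and
$z=1-\mu/t=a-b$. The bracket equals $z_+^n+kZ_+^n-nzZ_+^k$. Let $u=(\E Z_+^k)^{1/k}$. The
inequality of arithmetic and geometric means gives $Z_+^k\ge\prod_{i\le k}(1-X_i/t)_+$, so
$u\ge a\ge z_+$. Furthermore $\E Z_+^n\ge u^n$, and $v\mapsto kv^n-nzv^k$ is nondecreasing
for $v\ge z_+$. So the mean of the bracket is at least
\[
z_+^n+ka^n-nza^k=z_+^n-a^n+na^{n-1}b=t^{-n}P_{n,2}(t).
\]
Integrating and using \eqref{eq:err} proves the claim.

(iii) By \eqref{eq:ab}, $W_{n,n-1}<\infty$, so Theorem~\ref{th:alt} applies. We have
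$P_{n,n}(t)=B^n-(\mu-t)_+^n$ and $B\ge(\mu-t)_+$. Thus
$P_{n,n}'(t)\le nF(t)(\mu-t)_+^{n-1}$, and \eqref{eq:hardy} gives
\[
0\le\E T_{n,n}-\log\mu\le\int_0^\mu F(t)\frac{(\mu-t)^{n-1}}{t^n}\,dt
\le\E\int_X^\mu\frac{(\mu-t)^{n-1}}{t^n}\,dt .
\]
The last step adds the contribution of the event $X>\mu$, which is nonnegative because $n$
is even. By Taylor's formula at $X$, the final expression is the difference between the
two sides of \eqref{eq:mazur}.
\end{proof}

\subsection{Improved Bounds for Variational Gap}

Two modifications allow us to handle all distributions. To control large values of $X$,
we let the rank $j$ grow with $n$. To control small values, we keep the expansion point
above a floor $\tau\ge0$:
\[
T^\tau_{n,j}=T_n\big(\max(X_{[j]},\tau)\big).
\]
For even $j$, the floor preserves the upper bound even if it is badly chosen. Our
estimates involve an arbitrary level $s>0$, which is used only in the analysis, and the
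quantities
\[
\nu=\E\min(X,s),\qquad\gamma=\frac{\mu-\nu}\nu,\qquad\rho=1-\frac\nu s .
\]
Note that $0\le\rho<1$, and that $\gamma\to0$ as $s\to\infty$.

\begin{proposition}\label{pr:rate}
\begin{itemize}
\item[(i)] Let $j\le n$ be even and $\tau>0$. Then $T^\tau_{n,j}$ is integrable and
$\E T^\tau_{n,j}\ge\log\mu$. If $\tau\le\mu$, then
\[
\E T^\tau_{n,j}-\log\mu\le\gamma^j+\binom nj\Big(\frac\mu\tau\Big)^j\rho^{\,n-j}.
\]
\item[(ii)] If $\kappa_k<\infty$ and $n\ge(k+1)j$, then
$W_{n,j}\le\gamma^j+\binom nj\kappa_k^j\,\rho^{\,n-(k+1)j}$.
\end{itemize}
\end{proposition}

\begin{proof}
Formula \eqref{eq:path} with $l=j$ holds for $T^\tau_{n,j}$ if, for $t<\tau$, we redefine
$H(t)=\Pi(t)\mathbf 1_{t\ge\mu}$. Then $t^{-n-1}\E|H(t)|$ vanishes for $t<\min(\tau,\mu)$.
It is at most $2^n\mu/t^2$ for $t>\max(\tau,\mu)$, and it is bounded in between. So
$T^\tau_{n,j}$ is integrable, and for $j$ of either parity Fubini's theorem gives
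\begin{equation}\label{eq:floor}
\E T^\tau_{n,j}-\log\mu=\int_0^\tau\frac{(t-\mu)_+^n}{t^{n+1}}\,dt
+(-1)^j\int_\tau^\infty\frac{P_{n,j}(t)}{t^{n+1}}\,dt .
\end{equation}
For even $j$ both terms are nonnegative. If $\tau\le\mu$, the first term vanishes. The
second is at most $\binom nj\int_\tau^\infty a^{n-j}b^j\,dt/t$ by Lemma~\ref{lem:bonf}.

We split this integral, and the one in \eqref{eq:ab}, at $s$. For $t\ge s$,
\begin{equation}\label{eq:tail}
a(t)=1-\frac{\E\min(X,t)}t\le1-\frac\nu t,\qquad b(t)\le\frac{\gamma\nu}t .
\end{equation}
Substituting $u=\nu/t$, we obtain
\[
\binom nj\int_s^\infty a^{n-j}b^j\,\frac{dt}t
\le\gamma^j\binom nj\int_0^1(1-u)^{n-j}u^{j-1}du=\frac{\gamma^j}j .
\]
For $t\le s$ we have $a(t)\le a(s)=\rho$. So the range $\tau<t<s$ contributes at most
$\binom nj\rho^{n-j}\int_\tau^\infty(\mu/t)^j\,dt/t$, which proves (i). For (ii), write
$a^{n-j}b^j=a^{n-(k+1)j}(a^kb)^j$. By \eqref{eq:kappa},
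\begin{equation}\label{eq:head}
\int_0^sa^{n-j}b^j\,\frac{dt}t\le\kappa_k^j\,\rho^{\,n-(k+1)j},
\end{equation}
which completes the proof.
\end{proof}

For even $j$ with $2\le j\le n$, we now define
\begin{equation}\label{eq:U}
U_{n,j}=T_n\big(\max(X_{[j]},\,j/n)\big).
\end{equation}

\begin{theorem}\label{th:main}
Let $X$ be any positive random variable with a finite mean. Then
$\log\E X\le\E U_{n,j}<\infty$ for all even $j\le n$. Moreover, there is $\theta>0$,
depending on the distribution of $X$, such that
\begin{equation}\label{eq:main}
\log\E X\le\E U_{n,j}\le\log\E X+e^{-j}\qquad
\text{for all $n$ and all even }j\le\theta n .
\end{equation}
If the upper bound in \eqref{eq:old} is finite for at least one $k$, then no floor is
needed: $\theta$ can be chosen so that also $W_{n,j}\le e^{-j}$ for $1\le j\le\theta n$.
\end{theorem}

\begin{proof}
The first claim is contained in Proposition~\ref{pr:rate}. Choose $s$ such that
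$\gamma\le e^{-2}$, and put $u=j/n$. We use $\binom nj\le(e/u)^j$ and take $\tau=u$. The
second terms in parts (i) and (ii) of the proposition are then at most
\[
\big[e\mu u^{-2}\rho^{1/u-1}\big]^j\qquad\text{and}\qquad
\big[e\kappa_ku^{-1}\rho^{1/u-k-1}\big]^j,
\]
respectively. The first bracket tends to $0$ as $u\to0$, so there is
$0<\theta\le\min(\mu,1)$ such that it is at most $e^{-2}$ for $u\le\theta$. If
$\kappa_k<\infty$, we decrease $\theta$ so that $\theta\le1/(k+1)$ and the same holds for
the second bracket. In each case the total is at most $2e^{-2j}\le e^{-j}$.
\end{proof}

Taking $j=2\lfloor\theta n/2\rfloor$ gives an exponential rate, but requires some
knowledge of the distribution. Any rank $j=o(n)$ requires none.

\begin{corollary}\label{cor:main}
Let $0<r_n=o(n)$ and $j_n=2\lceil r_n/2\rceil$. Then for every positive $X$ with a finite
mean and all sufficiently large $n$,
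\[
0\le\E U_{n,j_n}-\log\E X\le e^{-r_n}.
\]
\end{corollary}

\begin{remark}
If $X\le s$ and $\kappa_k<\infty$, then $\gamma=0$, and for $n>k$ we get
\[
\E T_{n,2}-\E T_{n,1}\le n\kappa_k(1-\mu/s)^{n-k-1}.
\]
So under the compact support assumption of \citet{struski}, the interval
$[\E T_{n,1},\E T_{n,2}]$ shrinks geometrically, with no parameter to choose.
\end{remark}

\subsection{Quality of Estimations}

We now ask whether these bounds can be improved, and how noisy their estimators are. The
proofs for this subsection are in Appendix~\ref{app}. First, the condition $r_n=o(n)$ in
Corollary~\ref{cor:main} cannot be replaced by $r_n=cn$. This remains true if $c$ may
depend on $X$ and the statistics are not required to give bounds.

\begin{theorem}\label{th:rate}
There is no sequence of Borel functions $K_n\colon(0,\infty)^n\to\R$ with the following
property: for every $X\ge1$ with all moments finite, there is $c>0$ such that, for all
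large $n$, $K_n(X_1,\dots,X_n)$ is integrable and
\[
|\E K_n(X_1,\dots,X_n)-\log\E X|\le e^{-cn}.
\]
\end{theorem}

Next we consider the floor. Call a continuous function $K\colon(0,\infty)^n\to\R$ an
\emph{equivariant upper estimator} if $K(\lambda x)=K(x)+\log\lambda$ for all $\lambda>0$,
and $\E K(Z_1,\dots,Z_n)\ge\log\E Z$ for independent copies of every $Z$ with compact
support in $(0,\infty)$. Examples are $T_{n,j}$ for even $j$, and the natural estimators of
\eqref{eq:mazur} and of the additive form of \eqref{eq:old}. Among all such estimators,
$T_{n,2}$ is integrable for the largest class of distributions.

\begin{theorem}\label{th:dom}
Let $n\ge2$, and let $X$ be positive with a finite mean. The following are equivalent:
\begin{itemize}
\item[(a)] $K(X_1,\dots,X_n)$ is integrable for some equivariant upper estimator $K$,
\item[(b)] $\kappa_{n-1}<\infty$,
\item[(c)] $T_{n,2}$ is integrable.
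\end{itemize}
\end{theorem}

\begin{remark}
For the Gamma distribution with shape $\alpha$, studied by \citet{struski}, condition (b)
reads $(n-1)\alpha>1$. If $\Pr(X<t)=\exp(-\sqrt{\log(1/t)})$ on $(0,1)$, then the ELBO is
finite, but $\kappa_k\ge\mu\int_0^1\Pr(X<t)^kt^{-2}dt=\infty$ for all $k$. In this case no
equivariant upper estimator is integrable, whatever the sample size. Hence any statistic
satisfying Theorem~\ref{th:main} must lie outside this class, as \eqref{eq:U} does.
\end{remark}

Finally, the reduction of bias does not increase the asymptotic variance.

\begin{theorem}\label{th:clt}
Assume that $\E X^2<\infty$ and that $\kappa_k<\infty$ for some $k$. Let $1\le j_n=o(n)$
and $0\le\tau_n\le\mu$. Then $\E|T^{\tau_n}_{n,j_n}-\log\bar X_n|=O(1/n)$. Consequently,
$\sqrt n\,(T^{\tau_n}_{n,j_n}-\log\mu)$ converges in distribution to
$\mathcal N(0,\Var X/\mu^2)$. In particular, this holds for the statistics in
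Corollary~\ref{cor:main}.
\end{theorem}

\section{CASE STUDIES}\label{sec:cases}

\paragraph{Synthetic Distributions}
Let $X$ be uniform on $(0,2)$. Then $A(t)=t^2/4$ and $B(t)=(2-t)^2/4$ on this interval, so
for $n\ge3$,
\[
W_{n,1}=n4^{-n}\int_0^2t^{n-3}(2-t)^2\,dt=\frac{2^{1-n}}{(n-1)(n-2)} .
\]
Since $\bar X_k-1$ is symmetric, $\kappa_k=\E[1/(1-(\bar X_k-1)^2)]\ge1+1/(3k)$. These two
formulas give Table~\ref{tab}.

Now let $\log X$ be Gaussian with variance $\sigma^2$. For $k=1$, the interval
\eqref{eq:old} has width $\sigma^2$. For $d=|\log(X/Y)|$ we have $2\psi\ge d^2/2-d^3/6$,
$\E d^2=2\sigma^2$, and $\E d^3=8\sigma^3/\sqrt\pi$. So the interval \eqref{eq:two}, which
uses the same two copies, has width at most $4\sigma^3/(3\sqrt\pi)$.

\paragraph{VAE Models}
For a data point $x$, take $X_i=p(x|z_i)p(z_i)/q(z_i|x)$ with independent
$z_i\sim q(\cdot|x)$. In a Gaussian VAE with a fixed decoder variance, these weights are
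positive and have the finite mean $p(x)$. So Theorem~\ref{th:main} applies to every encoder
and decoder, even if the weights have infinite variance. Given the weights,
\eqref{eq:Tlog} takes $O(n^2)$ scalar operations. Indeed, the values $v_r^{(m)}$ for the
first $m$ copies satisfy $v_0^{(m)}=1$ and
\[
v_r^{(m)}=\Big(1-\frac rm\Big)v_r^{(m-1)}+\frac rm\Big(1-\frac{X_m}c\Big)v_{r-1}^{(m-1)},
\qquad1\le r\le m,
\]
where the first term is absent for $r=m$.

\section{CONCLUSION}

We have shown that Taylor expansions at consecutive order statistics bound $f(\E X)$ from
alternate sides (see \eqref{eq:err}). For the logarithm, this gives the sharp form
\eqref{eq:two} of the inequality of \citet{struski}. It also gives the upper bounds
\eqref{eq:main}, which require only a finite mean and attain every subexponential rate.

\paragraph{Limitation}
Like the earlier bounds, ours hold in expectation and are not confidence intervals. The
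constant $\theta$ can be very small if the weights are heavy-tailed. It is also small if
$\mu$ is small, so the weights should be rescaled before the floor $j/n$ is used. We have
not run experiments on trained models.

\appendix
\section{MISSING PROOFS}\label{app}

\subsection*{Proof of Theorem~\ref{th:rate}}

We use two classical facts about a real polynomial $D$ of degree at most $d$. Write
$\|D\|_L=\max_{[0,L]}|D|$. Bernstein's inequality \citep[Chapter 4]{devore} implies that
\begin{equation}\label{eq:bern}
|D(z)|\le\|D\|_L\exp\big(d\arcosh(1+2|z|/L)\big)\qquad\text{for all }z\in\mathbb C .
\end{equation}
Remez's inequality \citep[Section 5.1]{borwein} implies that if $L>1$ and $|D|\le M$ on a
subset of $[0,L]$ of measure at least $L-1$, then
\begin{equation}\label{eq:remez}
\|D\|_L\le M\exp\big(d\arcosh(1+2/(L-1))\big).
\end{equation}
We also use $\arcosh(1+2v)\le\min\{2\sqrt v,\log(2+4v)\}$. Suppose that a sequence $K_n$
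with the stated property exists.

\emph{Step 1: a common rate.}
Let $Q=\prod_{m\ge2}[0,e^{-m}]$, with the compact product topology. For $p\in Q$, let $X_p$
equal $1+m^3$ with probability $p_m$, and $1$ otherwise. All its moments are finite. Since
$\sum_{m\ge2}e^{-m}<1/4$, the law of $X_p$ is at most $4/3$ times the law of $X_{p^*}$,
where $p^*_m=e^{-m}$. There is $n_0$ such that $K_n$ is integrable under $X_{p^*}$ for
$n\ge n_0$. By dominated convergence, $\E X_p$ is continuous on $Q$, and so is the mean
$G_n(p)$ of $K_n$ under $X_p$ for $n\ge n_0$. Hence the sets
\[
Q_N=\{p\in Q:\ |G_n(p)-\log\E X_p|\le e^{-n/N}\text{ for all }n\ge N\},\qquad N\ge n_0,
\]
are closed, and by assumption they cover $Q$. By Baire's theorem, some $Q_N$ has nonempty
interior. So there are $m_0\ge2$ and $p\in Q$, with $p_m=0$ for $m\ge m_0$, such that $Q_N$
contains every point of $Q$ that agrees with $p$ in the coordinates below $m_0$. Put
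$\mu_0=\E X_p\ge1$.

\emph{Step 2: polynomials.}
Fix $m\ge m_0$, to be chosen later, and put $L=m^3/2$ and $\ell=e^{-m}$. For $z\in[0,L]$,
modify the law of $X_p$ by moving mass $z/m^3$ from $1$ to $1+m^3$. The new law has finite
support and mean $\mu_0+z$. The mean of $K_n$ under this law is a polynomial $g_n(z)$ of
degree at most $n$. By assumption, $g_n(z)\to\log(\mu_0+z)$ for each $z\in[0,L]$.

Let $D_n=g_n-g_{n-1}$. Step 1 gives $\|D_n\|_\ell\le\delta_n:=2e^{-(n-1)/N}$ for $n>N$.
Also, $\sup_n|D_n(z)|$ is finite for each $z\in[0,L]$, so it is bounded by some $M$ on a
set of measure at least $L-1$. Put $R=20\mu_0$. By \eqref{eq:remez} and \eqref{eq:bern},
\[
\max_{|z|\le R}|D_n(z)|\le M_n:=M\exp(Cnm^{-3/2}),
\]
where $C$ depends only on $\mu_0$, and $M$ does not depend on $n$.

\emph{Step 3: convergence on a disc.}
Let $S$ be the Taylor polynomial of $D_n$ at $0$ of degree $r$. Cauchy's estimates give
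$|D_n(z)-S(z)|\le M_n(|z|/R)^r$ for $|z|\le R/2$. Hence
$\|S\|_\ell\le\delta_n+M_n(\ell/R)^r$. For $|z|\le2\mu_0$, inequality \eqref{eq:bern} on
$[0,\ell]$ gives $|S(z)|\le(10\mu_0/\ell)^r\|S\|_\ell$. Therefore
\[
\max_{|z|\le2\mu_0}|D_n(z)|\le\delta_n(10\mu_0e^m)^r+2M_n2^{-r}.
\]
Choose $m$ so large that $10\mu_0\le e^m$ and $Cm^{-3/2}<(\log2)/(4Nm)$, and take
$r=\lfloor n/(4Nm)\rfloor$. The first term is then at most $\delta_ne^{n/(2N)}$, and both
terms decay geometrically in $n$.

So $g_n$ converges uniformly on the disc $|z|<2\mu_0$ to a holomorphic function $g$. We
have $e^{g(z)}=\mu_0+z$ on $[0,\ell]$, and hence on the whole disc. This is impossible at
$z=-\mu_0$. \qed

\subsection*{Proof of Theorem~\ref{th:dom}}

By \eqref{eq:kappa} and Theorem~\ref{th:alt}, (b) implies (c). As $T_{n,2}$ is an
equivariant upper estimator, (c) implies (a). Now assume (a). By continuity and
equivariance, there is $M$ such that $K(x)\le M+\log\max_ix_i$ whenever
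$\max_ix_i\le2\min_ix_i$.

Choose a compact interval $J\subset(0,\infty)$ with $\beta=\Pr(X\in J)>0$. For $l\ge0$ put
\[
I_l=(2^{-l-1},2^{-l}],\qquad p_l=\Pr(X\in I_l),\qquad
\varepsilon_l=e^{M+2}2^{-l}/\min J .
\]
Consider $l$ with $p_l>0$, so large that $I_l\cap J=\emptyset$ and $\varepsilon_l\le\beta$.
Let $Z$ have the law
\[
(1-\varepsilon_l)\Pr(X\in\cdot\mid X\in I_l)+\varepsilon_l\Pr(X\in\cdot\mid X\in J).
\]
Its support is compact in $(0,\infty)$, so
$\E K(Z_1,\dots,Z_n)\ge\log\E Z\ge M+2-l\log2$.

We split this mean into three parts, and write $K=K(X_1,\dots,X_n)$. As $l\to\infty$,
samples lying entirely in $I_l$ contribute at most
$(1-\varepsilon_l)^n(M-l\log2)=M-l\log2+o(1)$. Samples lying entirely in $J$ contribute at
most $(\varepsilon_l/\beta)^n\E|K|=o(1)$. So for large $l$ the remaining samples contribute
at least $1$. On these samples, the density of $(Z_1,\dots,Z_n)$ with respect to the law of
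$(X_1,\dots,X_n)$ is at most $(\varepsilon_l/\beta)p_l^{1-n}$. Thus
\[
1\le(\varepsilon_l/\beta)\,p_l^{1-n}\,\E\big[|K|;\Omega_l\big],
\]
where $\Omega_l$ is the event that all $X_i$ lie in $I_l\cup J$ and both sets are visited.
These events are disjoint. Hence, with $k=n-1$, we have $\sum_l2^lp_l^k<\infty$.

Since $\Pr(X\le2^{-l})=\sum_{r\ge0}p_{l+r}$, Minkowski's inequality gives
\[
\Big(\sum_{l\ge0}2^l\,\Pr(X\le2^{-l})^k\Big)^{1/k}
\le\sum_{r\ge0}2^{-r/k}\Big(\sum_{l\ge0}2^lp_l^k\Big)^{1/k}<\infty .
\]
Finally, $k\bar X_k\ge\max_{i\le k}X_i$, so
\[
\E\frac1{k\bar X_k}\le\int_0^\infty\Pr(X<t)^k\,\frac{dt}{t^2}
\le1+\sum_{l\ge0}2^l\,\Pr(X\le2^{-l})^k<\infty ,
\]
which is (b). \qed

\subsection*{Proof of Theorem~\ref{th:clt}}

Let $n$ be large, and write $j=j_n$ and $\tau=\tau_n$. By \eqref{eq:mac},
$T^\tau_{n,1}\ge\log\bar X_n$. By \eqref{eq:floor}, or by \eqref{eq:err} if $\tau=0$, we
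have $\E T^\tau_{n,1}\le\log\mu$. By \eqref{eq:mid},
$\E|T^\tau_{n,i}-T^\tau_{n,i+1}|\le W_{n,i}$. Therefore
\begin{equation}\label{eq:l1}
\E|T^\tau_{n,j}-\log\bar X_n|\le(\log\mu-\E\log\bar X_n)+\sum_{i=1}^{j-1}W_{n,i}.
\end{equation}

With $V=\bar X_n/\mu$, the first term equals $\E(V-1-\log V)$. The expression under the
mean is at most $2(V-1)^2$ if $V\ge1/2$, and at most $V^{-1/2}$ otherwise. By the
Cauchy--Schwarz inequality, the first term is at most
$2\Var V+(\kappa_n\Pr(V<1/2))^{1/2}$. This is $O(1/n)$, because $\kappa_n\le n\kappa_k$,
while $\Pr(V<1/2)$ decays exponentially by Chernoff's bound for nonnegative variables.

For the sum in \eqref{eq:l1}, choose $s$ with $\gamma\le1/2$ and split the integrals in
\eqref{eq:ab} at $s$. By \eqref{eq:head} and $j=o(n)$, the range $t<s$ contributes at most
$e^{o(n)}\rho^{n/2}$. For $t\ge s$, \eqref{eq:tail} gives $a+b\le1-\nu/(2t)$. We also have
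$b\le\E X^2/t^2$ and $\sum_{i\ge1}\binom nia^{n-i}b^i\le nb(a+b)^{n-1}$. So this range
contributes at most
\[
n\,\E X^2\int_0^\infty t^{-3}e^{-(n-1)\nu/(2t)}\,dt
=\frac{4n\,\E X^2}{(n-1)^2\nu^2}=O(1/n).
\]
This proves the first claim. The second follows from the central limit theorem for
$\bar X_n$, the delta method, and Slutsky's lemma. \qed

\end{document}
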